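# An Exact Residual Law for Evaluating Generalized Degrees of Freedom after Certifiable Variable Selection with Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We evaluate the generalized degrees of freedom (GDF) of least squares after variable selection. The model is linear, with $M$ samples, Gaussian noise of known variance, and $N$ Gaussian predictors of arbitrary known covariance. We call a selection rule *certifiable* if its output can be verified from the predictor–response inner products and the selected columns of the Gram matrix. The supports of LASSO, the elastic net and orthogonal matching pursuit are examples. Whenever such a rule selects fewer than $M$ variables, the residual sum of squares has an exact conditional generalized inverse Gaussian law, whose form depends on neither the rule nor the size of the model. This law identifies the realized GDF, from the final residual alone, as one of the two roots of a quadratic equation. The error vanishes if $N=o(M^2)$ and the signal-to-noise ratio is bounded. Along any sequential search, including partial least squares, the same statistics follow a squared Bessel process of dimension $N-M+2$. For i.i.d. predictors, delocalized coefficients and $N=O(M)$, we prove that the larger root is asymptotically correct for orthogonal matching pursuit and forward stepwise regression, up to any fixed fraction (less than one) of $M$ steps.

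*Keywords*: Statistical inference, Model selection, Exact results

## 1. Introduction

A model that has been chosen by looking at the data fits those data better than its number of parameters suggests. The generalized degrees of freedom (GDF) measure this effect, and they supply the correction that turns the training error into an estimate of the prediction error [1, 2, 3]. If the fit is a Lipschitz function of the response, Stein's lemma [4] expresses GDF as an expected divergence. For LASSO, this is the expected number of non-zero coefficients [5]. Least squares on a selected set of variables is different, because the fit jumps whenever the set changes. The divergence then counts the fitted coefficients and misses the cost of the search [6].

Sakata [7] approached this problem with the replica method for Gaussian predictors. She obtained an expression for GDF whose form is common to all regularizations. For $\ell_0$ regularization, it is the fraction of non-zero components plus a term generated by the discontinuity. That calculation is asymptotic and takes the response to be independent of the predictors. It also rests on replica symmetry, which is always unstable in the $\ell_0$ case. It leaves open whether discontinuous selection rules really obey a common formula, and whether such a formula survives correlations and a signal.

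We show that they do for a large class of rules, and that the formula comes from an exact distributional identity at finite size. The property that defines the class is that the selected set can be *verified* without looking at inner products between unselected predictors. No continuity or stability of the rule is needed. We do need Gaussian predictors with known covariance and Gaussian noise. The formula has two roots. The larger one is always an upper bound on the realized GDF, up to the stated error, and we prove that it is the correct root for greedy selection with i.i.d. predictors and delocalized coefficients.

Section 2 reviews GDF and earlier work, and Section 3 defines the setting. Section 4 derives the exact law and the formula for GDF. Section 5 applies them to several rules and compares them with the replica result. Section 6 treats sequential searches and the optimality of the error rate. Section 7 deals with the choice of the root, and Section 8 concludes.

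## 2. Overview of model selection after a search

### 2.1. Prediction error and generalized degrees of freedom

Let $y=\mu+\xi\in\mathbb R^M$ with $\xi\sim\mathcal N(0,\sigma^2I_M)$. Let $\hat y$ be a fit and $r=y-\hat y$ its residual. The training error and the error in predicting an independent copy of $y$ are

$$s=\frac{\|r\|^2}{M},\qquad {\rm err}_{\rm pre}=\sigma^2+\frac{\|\hat y-\mu\|^2}{M}.$$

With the normalization of [7], GDF is

$${\rm df}=E[{\rm df}_*],\qquad {\rm df}_*=\frac{\xi^{\rm T}(\hat y-\mu)}{M\sigma^2}.$$

We call ${\rm df}_*$ the *realized* GDF. Put

$$D=\frac{\mu^{\rm T}r}{M},\qquad e_0=\frac{\|\xi\|^2}{M\sigma^2}-1 .$$

Because $\hat y-\mu=\xi-r$, and $y^{\rm T}r=\|r\|^2$ for a least squares fit, we have

$${\rm df}_*=1-\frac{s-D}{\sigma^2}+e_0,\qquad {\rm err}_{\rm pre}=s+2\sigma^2{\rm df}_*-\sigma^2e_0. \tag{1}$$

The term $e_0$ has mean zero and variance $2/M$, and it is the same for all models. Evaluating GDF therefore amounts to evaluating $D$, the overlap of the residual with the unknown mean.

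### 2.2. Previous studies and our contributions

GDF can be estimated by perturbing the response and repeating the whole search [2, 3]. Analytical results after a search are specific to the rule. Tibshirani [6] treated best subset selection for orthogonal predictors. Mikkelsen and Hansen [8] expressed GDF through boundary integrals for fixed designs. For least squares on the LASSO support, they reduced these integrals to a derivative of the expected support size. The divergence of partial least squares is computed in [9].

For Gaussian predictors, Bayati, Erdogdu and Montanari [10] and Bellec [11] found an approximate relation between the noise level, the residual and the divergence of a convex penalized fit. It is the same quadratic relation that appears below. Their proofs rely on convexity, and the relation does not hold after a search if the divergence is used in it. The case of the empty model corresponds to Dicker's variance estimator [12]. Risk estimates for primal–dual iterations are developed in [13]. Replica symmetric formulas for non-convex problems are proved in [14], under a stability condition and with Lipschitz proximal maps, which excludes hard thresholding.

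Our results concern discontinuous fits, and they do not require knowing which rule was used. Theorem 1 gives the exact conditional law of the residual after any certifiable rule. Theorems 2 and 3 turn it into a formula for GDF. Theorem 4 gives the joint law along a sequential search, and Theorem 5 selects the root for greedy methods.

Several ingredients are known. The generalized inverse Gaussian law is a conditional law in a Wishart matrix with a *fixed* partition [15]. Conditioning on the selection is the principle of selective inference [16, 17], where the design is fixed and the resulting laws are truncated in a way that depends on the rule. Our certifiable sets are analogous to the stopping sets of stochastic geometry [18]. The persistence of Wishart structure under adaptive queries is used in [19]. Fletcher and Rangan [20] observed that the scores of irrelevant predictors in orthogonal matching pursuit are samples of a Brownian motion. The new observation is that a certifiable rule leaves one direction of the Wishart law untouched, and that this direction carries the cost of the search.

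## 3. Problem setting and formulation

Let $M\ge2$. The rows of $A\in\mathbb R^{M\times N}$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ positive definite, and

$$y=Ax+\xi,\qquad \mu=Ax .$$

Here $x\in\mathbb R^N$ is fixed and $\xi$ is independent of $A$. We write $A_j$ for a column and $A_S$ for the columns in a set $S$. Define

$$V=\sigma^2+x^{\rm T}\Sigma x,\qquad \Lambda=\Sigma^{-1}+\frac{xx^{\rm T}}{\sigma^2}.$$

One row of $(A,y)$ has precision matrix

$$\begin{pmatrix}\Lambda&-x/\sigma^2\\-x^{\rm T}/\sigma^2&1/\sigma^2\end{pmatrix}. \tag{2}$$

For $|S|<M$, let $\hat y$ be the least squares fit of $y$ on $A_S$, and put

$$R=\|r\|^2,\qquad c=A^{\rm T}r,\qquad q=c^{\rm T}\Lambda c=c^{\rm T}\Sigma^{-1}c+\frac{(\mu^{\rm T}r)^2}{\sigma^2}.$$

We suppress the dependence on $S$ when it is clear. The same notation applies to least squares on $AU$, for a subspace $U\subset\mathbb R^N$.

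Let $\varpi$ denote any randomization independent of the data. Define the completed $\sigma$-fields

$$\mathcal F_S=\sigma(A^{\rm T}y,\ A^{\rm T}A_S,\ \varpi),\qquad \mathcal F_S^+=\mathcal F_S\vee\sigma(\|A_1\|,\dots,\|A_N\|).$$

The vector $c$, and hence $q$, is $\mathcal F_S$-measurable.

**Definition 1.** A random set $\hat S$ is *certifiable* if $\{\hat S=S\}\in\mathcal F_S$ for every $S$. A random family $\mathcal L$ of sets is a *certifiable list* if $\{S\in\mathcal L\}\in\mathcal F_S$ for every $S$. If $\mathcal F_S$ is replaced by $\mathcal F_S^+$, we say *certifiable with norms*.

An algorithm may use the whole Gram matrix to find $\hat S$. Only the verification of the answer is restricted.

The observable statistics in our formula are

$$T=\frac{c^{\rm T}\Sigma^{-1}c}{M^2},\qquad \Delta=s^2-\sigma^2T+\sigma^2\Big(\frac NM-1\Big)s .$$

They are connected to $D$ by the algebraic identity

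$$D^2-\Delta=\frac{\sigma^2R}{M^2}\,Z,\qquad Z=\frac qR-\frac R{\sigma^2}-(N-M). \tag{3}$$

Errors will be measured on the scale

$$\epsilon_M=\frac{16\sigma^2V\sqrt{n_*}}{M},\qquad n_*=N+\frac{2MV}{\sigma^2}.$$

We repeatedly use $R\le\|y\|^2$ and the chi-squared bound $P(\|y\|^2>2MV)\le e^{-M/8}$.

## 4. Analysis

### 4.1. Exact law of the residual

Let $V_S$ be the population variance of the response given the predictors in $S$.

**Theorem 1.** *Let $\hat S$ be certifiable, and let $|S|=k<M$. On the event $\hat S=S$, the following hold conditionally on $\mathcal F_S$.*

*(a) $R$ has the generalized inverse Gaussian density proportional to*

$$R^{(M-N)/2-1}\exp\Big(-\frac{R}{2\sigma^2}-\frac{q}{2R}\Big),\qquad R>0. \tag{4}$$

*(b) $Z$ has mean zero and variance $4E[R\mid\mathcal F_S]/\sigma^2+2(N-M)$.*

*(c) The squared distance of $A\Sigma^{-1}c$ from the span of $A_S$ and $y$ is independent of $R$. It has the law of*

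$$\Big(c^{\rm T}\Sigma^{-1}c-\frac{(\mu^{\rm T}r)^2}{V_S}\Big)\chi^2_{M-k-1}.$$

*Proof.* Since $\{\hat S=S\}\in\mathcal F_S$, it suffices to find these conditional laws for a fixed $S$. Write $\bar S$ for the complement of $S$, and $\bar\Lambda=\Lambda_{\bar S\bar S}$. Let $P_S$ be the projection onto the span of $A_S$.

Choose an $M\times(M-k)$ matrix $O$, as a function of $A_S$, whose columns are an orthonormal basis of the orthogonal complement of this span. Put $(\bar A,\bar y)=O^{\rm T}(A_{\bar S},y)$. By Gaussian regression on $A_S$, the rows of $(\bar A,\bar y)$ are independent centred Gaussian vectors, whose precision matrix is the block of (2) outside $S$. They are independent of

$$\mathcal G=\sigma(A_S,\ P_SA,\ P_Sy,\ \varpi).$$

We have $R=\|\bar y\|^2$, $c_S=0$ and $c_{\bar S}=\bar A^{\rm T}\bar y$. Moreover,

$$A^{\rm T}y=(P_SA)^{\rm T}P_Sy+c,\qquad A^{\rm T}A_S=(P_SA)^{\rm T}A_S .$$

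Thus $\sigma(c)\subset\mathcal F_S\subset\mathcal G\vee\sigma(c)$. For functions of $(\bar A,\bar y)$, conditioning on $\mathcal F_S$ is therefore the same as conditioning on $c$.

From the precision matrix, $\bar A=\bar y\beta^{\rm T}+G$, where $G$ is independent of $\bar y$ and has independent $\mathcal N(0,\bar\Lambda^{-1})$ rows. Here

$$\beta=\frac{\bar\Lambda^{-1}x_{\bar S}}{\sigma^2},\qquad \frac1{V_S}+\beta^{\rm T}\bar\Lambda\beta=\frac1{\sigma^2}. \tag{5}$$

Hence $R\sim V_S\chi^2_{M-k}$, and $c_{\bar S}\sim\mathcal N(R\beta,R\bar\Lambda^{-1})$ given $R$. The joint density is proportional to

$$R^{(M-k)/2-1}e^{-R/(2V_S)}\;R^{-(N-k)/2}\exp\Big(-\frac{(c_{\bar S}-R\beta)^{\rm T}\bar\Lambda(c_{\bar S}-R\beta)}{2R}\Big).$$

The number $k$ cancels from the power of $R$, and the cross term in the exponent does not involve $R$. By (5), what remains is (4). This proves (a).

The variable $v=\log R$ has conditional density proportional to $e^{\ell(v)}$, where

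$$\ell(v)=\frac{M-N}{2}\,v-\frac{e^v}{2\sigma^2}-\frac{qe^{-v}}2 .$$

Here $\ell'=Z/2$ and $-\ell''=(R/\sigma^2+q/R)/2$. Integration by parts gives $E\ell'=0$ and $E(\ell')^2=-E\ell''$, which is (b).

Let $B$ be the Gram matrix of the columns of $\bar A$ after projection orthogonally to $\bar y$. This projection removes $\bar y\beta^{\rm T}$, and the projected part of $G$ is independent of $G^{\rm T}\bar y$. Therefore

$$B\sim{\rm Wishart}(M-k-1,\bar\Lambda^{-1}),\quad\text{independently of }(\mathcal F_S,R). \tag{6}$$

The squared distance in (c) is $f_{\bar S}^{\rm T}Bf_{\bar S}$ with $f=\Sigma^{-1}c$. It is a chi-squared variable times $f_{\bar S}^{\rm T}\bar\Lambda^{-1}f_{\bar S}$. For an independent sample $(a,y')$, this factor is the variance of $a^{\rm T}f$ given $(a_S,y')$. The variable $a^{\rm T}f$ has variance $c^{\rm T}\Sigma^{-1}c$. Its covariance with $a_S$ is $c_S=0$, and its covariance with $y'$ is $x^{\rm T}c=\mu^{\rm T}r$. This gives (c). $\square$

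Part (c) yields an exact test of the selected model when $k<\min(N,M-1)$. If $S$ contains the support of $x$, then $\mu^{\rm T}r=0$, and the squared distance divided by $c^{\rm T}\Sigma^{-1}c$ is $\chi^2_{M-k-1}$. Otherwise this ratio is stochastically no larger. The test needs neither $\sigma^2$ nor a description of the selection event.

### 4.2. A universal formula for GDF

Equations (1) and (3) suggest the two estimates

$$\widehat{\rm df}_\pm=1-\frac{s}{\sigma^2}\pm\frac{\sqrt{\Delta_+}}{\sigma^2},\qquad \Delta_+=\max(\Delta,0). \tag{7}$$

When $\Delta\ge0$, they are the roots of

$$\sigma^2(1-{\rm df})^2-2s(1-{\rm df})+T-\Big(\frac NM-1\Big)s=0 .$$

If $|D^2-\Delta|\le\eta$ and the sign in (7) is that of $D$, then (1) gives

$$\big|{\rm df}_*-e_0-\widehat{\rm df}_\pm\big|\le\frac1{\sigma^2}\min\Big(\sqrt\eta,\ \frac{\eta}{\sqrt{\Delta_+}}\Big). \tag{8}$$

Whatever the sign of $D$, the difference ${\rm df}_*-e_0-\widehat{\rm df}_+$ is at most the right-hand side of (8).

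**Theorem 2.** *Let $\mathcal L$ be a certifiable list of sets of size less than $M$. For $0<\gamma\le n_*$,*

$$P\big(|D^2-\Delta|>\epsilon_M\sqrt\gamma\ \text{ for some }S\in\mathcal L\big)\le2e^{-\gamma}E|\mathcal L|+e^{-M/8}.$$

*Proof.* Fix $S$. For every real $\theta$, translation of the density of $v=\log R$ gives

$$E\big[e^{\ell(v+\theta)-\ell(v)}\mid\mathcal F_S\big]=1 .$$

Since $\{S\in\mathcal L\}\in\mathcal F_S$, Markov's inequality yields

$$P\big(S\in\mathcal L,\ \ell(v+\theta)-\ell(v)>\gamma\big)\le e^{-\gamma}P(S\in\mathcal L). \tag{9}$$

Substituting $q/R=Z+R/\sigma^2+N-M$, we find

$$\ell(v+\theta)-\ell(v)=\frac Z2(1-e^{-\theta})-\frac R{\sigma^2}(\cosh\theta-1)-\frac{N-M}2(e^{-\theta}-1+\theta).$$

If $|\theta|\le1$, $\theta Z\ge0$ and $\|y\|^2\le2MV$, it follows that

$$\ell(v+\theta)-\ell(v)\ge\frac{|\theta Z|}{4}-n_*\theta^2. \tag{10}$$

Take $\theta=\pm\sqrt{\gamma/n_*}$. The right-hand side exceeds $\gamma$ when $|Z|>8\sqrt{n_*\gamma}$. Sum (9) over both signs and all $S$, and apply (3). $\square$

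Suppose that $V/\sigma^2$ is bounded. For a single certifiable rule, one root of (7) is then consistent whenever $N=o(M^2)$. If $N=O(M)$, its error is $O_P(M^{-1/4})$. The error is $O_P(M^{-1/2})$ where $\Delta/\sigma^4$ is bounded away from zero. The theorem also covers a model chosen from the list in any manner, for example by cross-validation or by minimizing $s+2\sigma^2\widehat{\rm df}_+$.

### 4.3. Rules that use the norms of the predictors

Forward stepwise regression, and any method that standardizes its predictors, uses the column norms. These carry some information about $R$, so (4) is no longer exact. The additional error is controlled by the observable quantity $\|c\|_4^2=(\sum_jc_j^4)^{1/2}$.

**Theorem 3.** *Let $\kappa>1$. Suppose that $\sigma^2$ and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, that $\|x\|\le\kappa$, and that $N\le\kappa M$. Let $\mathcal L$ be certifiable with norms and consist of sets of size at most $(1-1/\kappa)M$. There is $C=C(\kappa)$ such that, for $M\ge C$ and $0<\gamma\le M/C$,*

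$$|D^2-\Delta|\le\epsilon_M\sqrt\gamma+C\,\frac{\|c\|_4^2}{M^2}\quad\text{for all }S\in\mathcal L,$$

*except with probability at most $2e^{-\gamma}E|\mathcal L|+2e^{-M/8}$.*

*Proof.* Constants depend only on $\kappa$. For a set $S$ of size $k$, let $B$ be as in (6), and put $\nu=M-k-1$ and $b_j=B_{jj}$. For large $M$ we have $\nu\ge M/(2\kappa)$. The eigenvalues of $\bar\Lambda$ are bounded above and away from zero.

*A uniform event.* We claim that, for large $C_0$, the following hold with probability at least $1-2e^{-M/8}$, simultaneously for all $S$ of the permitted sizes:

$$\|y\|^2\le2MV,\quad\|A\|_{\rm op}^2\le C_0M,\quad\min_jb_j\ge\frac M{C_0},\quad\sum_j\big((\bar\Lambda B)_{jj}-\nu\big)^2\le C_0^2M^2. \tag{11}$$

The second bound is standard [21]. The third follows from $P(\chi^2_\nu\le a\nu)\le(ae)^{\nu/2}$ and a union bound over at most $N2^N$ pairs $(j,S)$.

For the fourth, fix a unit vector $a$, and let $H$ be the symmetric part of $\bar\Lambda^{-1/2}{\rm diag}(a)\bar\Lambda^{1/2}$. Its Frobenius norm is bounded. By (6),

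$$\sum_ja_j\big((\bar\Lambda B)_{jj}-\nu\big)\overset{d}{=}\sum_{i=1}^\nu\big(g_i^{\rm T}Hg_i-{\rm Tr}\,H\big),$$

with independent standard Gaussian vectors $g_i$. By the Hanson–Wright inequality [21], this exceeds $C_0M/2$ with probability at most $2e^{-C'M}$, where $C'\to\infty$ as $C_0\to\infty$. A union bound over $S$ and over a $1/2$-net of at most $5^N$ vectors $a$ proves the claim.

*The conditional density.* Fix $S$, and let $\Omega_{ij}=B_{ij}/\sqrt{b_ib_j}$. Write the Gaussian columns that generate $B$ in polar coordinates. This shows that the density of $b$ given $\Omega$ is proportional to $e^{\ell_1}$, where

$$\ell_1=\Big(\frac\nu2-1\Big)\sum_j\log b_j-\frac12{\rm Tr}(\bar\Lambda B).$$

For $j\notin S$,

$$\|A_j\|^2=\|P_SA_j\|^2+d_j,\qquad d_j=b_j+c_j^2/R,$$

and the first term is $\mathcal F_S$-measurable. Thus $\mathcal F_S^+=\mathcal F_S\vee\sigma(d)$. The map $(v,b)\mapsto(v,d)$ has unit Jacobian. Given $\mathcal F_S^+$ and $\Omega$, the density of $v$ is therefore proportional to $e^{\ell(v)+\ell_1(v)}$. Here $\ell_1$ is evaluated at $b_j=d_j-c_j^2e^{-v}$, and the density is zero unless all these numbers are positive. Consequently, (9) holds with $\ell+\ell_1$ in place of $\ell$.

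*The effect of a translation.* Replacing $v$ by $v+\theta$ changes $b_j$ to

$$b_j+(1-e^{-\theta})c_j^2/R=:b_j(1+\eta_j)^2 .$$

Put $J=\|c\|_4^2/R$. On (11), each of $b_j$, $c_j^2/R$ and $J$ is at most $C_0M$. Hence, for $|\theta|$ below a small constant, $|\eta_j|\le1/2$ and $\|\eta\|\le C|\theta|J/M$. With $\mathsf E={\rm diag}(\eta)$,

$$\begin{aligned}
\ell_1(v+\theta)-\ell_1(v)&=(\nu-2)\sum_j\log(1+\eta_j)-\sum_j\eta_j(\bar\Lambda B)_{jj}-\tfrac12{\rm Tr}(\bar\Lambda\mathsf EB\mathsf E)\\
&\ge-(C_0M+2\sqrt N)\|\eta\|-CM\|\eta\|^2\ \ge\ -C_1|\theta|J .
\end{aligned}$$

We used $\log(1+\eta_j)\ge\eta_j-\eta_j^2$ and ${\rm Tr}(\bar\Lambda\mathsf EB\mathsf E)\le\|\bar\Lambda\|_{\rm op}\sum_j\eta_j^2b_j$.

Add this bound to (10) and repeat the proof of Theorem 2. With the stated probability, $|Z|\le8\sqrt{n_*\gamma}+4C_1J$ for all $S\in\mathcal L$. Equation (3) completes the proof. $\square$

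## 5. Applications to several selection rules

In each case, the fit under study is least squares on the selected variables.

### 5.1. $\ell_1$ and elastic net regularization

Let $\phi$ be a convex penalty for which $\frac12\|y-Aw\|^2+\phi(w)$ almost surely has a unique minimizer. This holds for the elastic net, and for LASSO with Gaussian predictors [22]. The support of the minimizer is $S$ exactly when some $w$ with support $S$ satisfies

$$A^{\rm T}y-A^{\rm T}A_Sw_S\in\partial\phi(w).$$

This condition belongs to $\mathcal F_S$, so the support is certifiable and Theorem 1 applies. The supports of size less than $M$ on a fixed grid of regularization parameters form a certifiable list, to which Theorem 2 applies.

### 5.2. Greedy selection

Orthogonal matching pursuit (OMP) adds the variable that maximizes $|c_j|$. Forward stepwise regression adds the one that maximizes $|c_j|/\|(I-P_S)A_j\|$. Ties are broken by the index.

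To check whether $k$ steps produce $S$, we run the algorithm and stop as soon as it chooses a variable outside $S$. For OMP this uses only $\mathcal F_S$, and for forward stepwise regression only $\mathcal F_S^+$. Thus Theorems 1 and 2 apply to OMP, and Theorem 3 applies to forward stepwise regression. The same argument covers marginal screening and rules that add several variables at a time.

### 5.3. $\ell_0$ and SCAD regularization

Take $x=0$ and $\Sigma=I_N$. Up to scaling, this is the setting of [7] with a centred response. Then ${\rm df}=1-E[R]/(M\sigma^2)$. For every certifiable rule with $|\hat S|<M$, Theorem 1(b) gives the exact identity

$${\rm df}=\frac{E|\hat S|}{M}+\frac1M\,E\sum_{j\notin\hat S}(1-z_j^2),\qquad z_j=\frac{A_j^{\rm T}r}{\|r\|}. \tag{12}$$

The cost of the search is thus the variance missing from the scores of the *unselected* predictors.

In the replica symmetric solution for $\ell_0$ regularization, these scores are standard Gaussian variables restricted to $|z|<\sqrt2\theta_0$. Inserting this law into the last term of (12) gives

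$$\frac NM\int_{|z|<\sqrt2\theta_0}(1-z^2)\frac{e^{-z^2/2}}{\sqrt{2\pi}}\,dz=\frac NM\cdot\frac{2\theta_0}{\sqrt\pi}e^{-\theta_0^2}.$$

This is precisely the discontinuity term $\omega/\alpha$ of [7]. Equation (12) is its finite-size counterpart for certifiable rules, with the true law of the scores in place of the replica symmetric one.

Global optimality under a non-convex penalty is not, in general, certifiable, but local optimality is. The supports of the stationary points for SCAD form a certifiable list. The sets for which no single addition or deletion lowers the $\ell_0$ objective form a list that is certifiable with norms. Within their restrictions on size, Theorems 2 and 3 apply to every member of these lists, including the global minimizer, at the price of taking $\gamma$ larger than $\log E|\mathcal L|$. This is informative when the expected number of local solutions is subexponential. We do not estimate that number, and we do not claim that (7) is consistent for best subset selection.

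## 6. Sequential searches and the squared Bessel process

### 6.1. The law along the path

We now allow the search to choose arbitrary linear combinations of predictors, and to look at $\|y\|^2$.

**Definition 2.** A *sequential search* chooses linearly independent vectors $u_1,\dots,u_K\in\mathbb R^N$, where $K\le\min(N,M-1)$. Each $u_{k+1}$ is a measurable function of

$$\varpi,\quad\|y\|^2,\quad A^{\rm T}y,\quad A^{\rm T}Au_1,\ \dots,\ A^{\rm T}Au_k .$$

The $k$-th fit is least squares on $AU_k$, where $U_k={\rm span}(u_1,\dots,u_k)$.

OMP is of this form. So is partial least squares, for which $u_{k+1}=c_k$.

**Theorem 4.** *For every sequential search, the sequence $(1/R_k,\ q_k/R_k^2)_{0\le k\le K}$ has the law of $(t_k,X(t_k))_{0\le k\le K}$. Here $t_0\le\dots\le t_K$ are stopping times of a filtration in which $W$ is a Brownian motion, and on $[0,t_K]$*

$$dX=(N-M+2)\,dt+2\sqrt X\,dW,\qquad X(0)=1/\sigma^2. \tag{13}$$

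*Moreover,*

$$E\Big[\max_{k\le K}(D_k^2-\Delta_k)^2\ ;\ \|y\|^2\le2MV\Big]\le\epsilon_M^2. \tag{14}$$

The rule, the covariance and the signal affect only the times at which the process (13) is observed.

*Proof.* Replace $A$ by $A\Lambda^{1/2}$ and $u_k$ by $\Lambda^{-1/2}u_k$. This preserves the fits and the information available to the search. By (5) with $S=\emptyset$, we may then assume

$$A=y\beta^{\rm T}+G,\qquad\|\beta\|^2=\frac1{\sigma^2}-\frac1V,\qquad q_k=\|c_k\|^2,$$

where $G$ is a standard Gaussian matrix independent of $y$.

*A recursion.* Put $\rho_k=r_k/R_k$, $t_k=\|\rho_k\|^2=1/R_k$ and $\zeta_k=A^{\rm T}\rho_k$. Then $\|\zeta_k\|^2=q_k/R_k^2$. Let $E_k$ be the span of $y$ and $AU_k$. The vector $\rho_k$ is the unique element of $E_k$ that is orthogonal to $AU_k$ and satisfies $y^{\rm T}\rho_k=1$.

Let $\mathcal G_k$ be generated by $\varpi$, $y$, $Au_1,\dots,Au_k$ and $P_{E_k}A$. It determines $u_{k+1}$. We show by induction that, given $\mathcal G_k$, the matrix $(I-P_{E_k})A$ is a standard Gaussian map from $U_k^\perp$ to $E_k^\perp$. This is clear for $k=0$.

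Let $u$ be the normalized projection of $u_{k+1}$ onto $U_k^\perp$, and let $\Pi$ be the projection onto $U_{k+1}^\perp$. Define

$$w=(I-P_{E_k})Au,\qquad e=w/\|w\|,\qquad g=\Pi A^{\rm T}e .$$

By the induction hypothesis, $w$ is standard Gaussian in $E_k^\perp$, which has dimension $m=M-k-1$. The vector $g$ is standard Gaussian in $U_{k+1}^\perp$ and independent of $w$. Given both, the remaining block is again standard Gaussian. Since $\mathcal G_{k+1}=\mathcal G_k\vee\sigma(w,g)$, the induction is complete.

The characterization of $\rho_{k+1}$ gives $\rho_{k+1}=\rho_k-(u^{\rm T}\zeta_k/\|w\|)e$. Since $A^{\rm T}e=\|w\|u+g$, we obtain

$$t_{k+1}=t_k+\frac{(u^{\rm T}\zeta_k)^2}{\|w\|^2},\qquad\zeta_{k+1}=\Pi\zeta_k-\frac{u^{\rm T}\zeta_k}{\|w\|}\,g. \tag{15}$$

*The embedding.* We use the following classical fact [23]. For $m>0$, the solution of $dY=(2-m)dt+2\sqrt Y\,dW$ started at $a>0$ first reaches zero at a time distributed as $a/\chi^2_m$.

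At time $t_k$, start such a process $Y$ from $(u^{\rm T}\zeta_k)^2$, together with an independent Brownian motion $W_\perp$ in $U_{k+1}^\perp$. Until the time $\tau$ at which $Y$ reaches zero, set

$$X(t_k+t)=Y(t)+\|\Pi\zeta_k+W_\perp(t)\|^2 .$$

Define

$$\|w\|^2=\frac{(u^{\rm T}\zeta_k)^2}{\tau},\qquad g=-{\rm sgn}(u^{\rm T}\zeta_k)\frac{W_\perp(\tau)}{\sqrt\tau},$$

and draw $e$ uniformly and independently. These variables have the required conditional law. By (15), $t_{k+1}=t_k+\tau$ and $X(t_{k+1})=\|\zeta_{k+1}\|^2$. If $u^{\rm T}\zeta_k=0$, time does not advance and we draw $w$ and $g$ directly.

By Itô's formula, the martingale part of $X$ has quadratic variation $4X\,dt$. The drift is

$$(2-m)+(N-k-1)=N-M+2,$$

whatever the value of $k$.

The initial state has $t_0\sim(1/V)/\chi^2_M$ and, given $t_0$, $\zeta_0\sim\mathcal N(\beta,t_0I_N)$. We generate it in the same way, with $m=M$, $Y(0)=1/V$, and an $N$-dimensional Brownian motion started at $\beta$. The drift is again $N-M+2$, and $X(0)=1/V+\|\beta\|^2=1/\sigma^2$. Concatenation and Lévy's characterization give (13).

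*The maximal inequality.* Let

$$L(t)=X(t\wedge t_K)-(N-M+2)(t\wedge t_K)-\sigma^{-2}.$$

Since $N-M+2\le N$, localization gives $EX(t\wedge t_K)\le\sigma^{-2}+Nt$. Hence $L$ is a martingale with $EL(t)^2\le4t/\sigma^2+2Nt^2$. Put $t_*=1/(2MV)$. Doob's inequality on the intervals $[2^it_*,2^{i+1}t_*]$ yields

$$E\sup_{t\ge t_*}\frac{L(t)^2}{t^4}\le\sum_{i\ge0}\Big(\frac{32}{8^i\sigma^2t_*^3}+\frac{32N}{4^it_*^2}\Big)\le43(2MV)^2n_* .$$

By (3),

$$D_k^2-\Delta_k=\frac{\sigma^2}{M^2}\Big(\frac{L(t_k)}{t_k^2}+2R_k\Big).$$

On the event in (14), $t_k\ge t_*$ and $2R_k\le4MV\le2MV\sqrt{n_*}$. As $2\sqrt{43}+2<16$, (14) follows. $\square$

### 6.2. Optimality of the rate

For $N=O(M)$, the worst-case error in (8) is of order $M^{-1/4}$. No method that is ignorant of the rule can have a smaller order over all sequential searches.

**Proposition 1.** *Let $N=M$, $\Sigma=I_N$ and $\sigma=1$. There is $c_0>0$ such that the following holds for all large $M$. For every estimator $\hat E(A,y,u_1)$, there are a vector $x$ with $\|x\|\le1$ and a one-step sequential search such that*

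$$P\big(|\hat E-{\rm err}_{\rm pre}|>c_0M^{-1/4}\big)\ge1/3 .$$

*Proof.* Put $\tau^2=1/(10\sqrt M)$. We compare three laws of a triple $(w,A,y)$.

- Under $P_1$, $w\sim\mathcal N(0,\tau^2I/M)$, and the data follow our model with $x=w$.
- Under $P'$, $w$ has the same law, $y\sim\mathcal N(0,I)$ is independent of it, and $A=yw^{\rm T}+G$ with $G$ standard Gaussian.
- Under $P_0$, the data follow our model with $x=0$, and $w$ is drawn from its conditional law given the data under $P'$. That law depends only on $A^{\rm T}y$ and $\|y\|^2$.

Given $w$, the Kullback–Leibler divergence of $P_1$ from $P'$ is $\|w\|^4/2$ per row. Its total is therefore at most $3M\tau^4/2$. The data under $P'$ and $P_0$ differ only in the variance of $A^{\rm T}y/\|y\|$, which is $1+\tau^2\|y\|^2/M$ instead of $1$. This divergence is at most $3M\tau^4/4$. By Pinsker's inequality, the total variation distance between $P_0$ and $P_1$ is at most $0.15$.

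Choose

$$u_1=\frac{w}{\|w\|}+\frac{A^{\rm T}y}{\|A^{\rm T}y\|}.$$

This is a sequential search under $P_0$, and also under $P_1$ for each fixed $w$. Under $P_1$ we have $\|w\|/\tau\to1$, $\|\mu\|^2/(M\tau^2)\to1$ and $\|A^{\rm T}y\|/M\to1$ in probability. In addition, $\mu^{\rm T}y=O_P(M\tau^2)$ and

$$\mu^{\rm T}AA^{\rm T}y\ge\mu^{\rm T}AA^{\rm T}\xi=O_P(\tau M^{3/2}).$$

Also $\|A\|^2_{\rm op}\le5M$ with probability tending to one. Hence, with probability tending to one,

$$y^{\rm T}Au_1=(1+o(1))M,\qquad\mu^{\rm T}Au_1\ge(1-o(1))\tau M,\qquad\|Au_1\|^2\le20M .$$

It follows that $\mu^{\rm T}\hat y\ge(1-o(1))\tau M/20$, and so ${\rm err}_{\rm pre}\le1+\|\hat y\|^2/M-\tau/11$. Under $P_0$, ${\rm err}_{\rm pre}=1+\|\hat y\|^2/M$ exactly.

An estimate with error at most $\tau/25$ would distinguish the two laws. The two failure probabilities therefore sum to at least $0.85-o(1)$. If the larger one occurs under $P_1$, we fix a suitable value of $w$ with $\|w\|\le1$. $\square$

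## 7. Choice of the root

### 7.1. General rules

The conditional laws in Theorem 1 depend on $D$ only through $D^2$, so the sign requires other information. There are two simple sources.

First, along a nested path we have $D_0=x^{\rm T}\Sigma x+O_P(VM^{-1/2})$ and

$$|D_{k+1}-D_k|\le\frac{\|\mu\|}{\sqrt M}\sqrt{s_k-s_{k+1}} .$$

The sign cannot change while $|D_k|$, which is estimated by $\sqrt{(\Delta_k)_+}$, exceeds this bound.

Second, for one further sample $(a,y')$, the variable $y'a^{\rm T}\Sigma^{-1}c/M$ has conditional mean $D$ and variance at most $2VT$. The average over $n$ such samples has the wrong sign with probability at most $2VT/(nD^2)$.

For greedy selection with i.i.d. predictors and delocalized coefficients, neither source is needed.

### 7.2. Greedy selection with i.i.d. predictors

**Theorem 5.** *Fix $\kappa>1$, and let $M\to\infty$ with*

$$\Sigma=I_N,\quad\sigma^2\in[1/\kappa,\kappa],\quad N\le\kappa M,\quad\max_j|x_j|\le\kappa/\sqrt M .$$

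*Run OMP or forward stepwise regression for $K\le\min\{N-1,(1-1/\kappa)M\}$ steps. Then*

$$\max_{k\le K}\big|{\rm df}_{*,k}-\widehat{\rm df}_{+,k}\big|\to0\quad\text{in probability}.$$

*Consequently, the step that minimizes $2\sqrt{(\Delta_k)_+}-s_k$ has a prediction error within $o_P(1)$ of the smallest one on the path.*

We need one property of Brownian motion.

**Lemma 1.** *Let $0<t_0\le\dots\le t_l$, and let $m_0,\dots,m_l$ satisfy $m_l\ge\max(0,m_0,\dots,m_{l-1})$. For any $b_0,\dots,b_{l-1}\ge0$,*

$$E\big[m_l+W(t_l)\ ;\ |m_i+W(t_i)|<b_i\text{ for all }i<l\big]\ge0 .$$

*Proof.* Write $f\succeq g$ if $f(a)g(b)\ge f(b)g(a)$ whenever $a\ge b$. This likelihood ratio order is preserved when both functions are convolved with the same Gaussian kernel [24]. It is also preserved when $g$ is restricted to an interval and $f$ to a translate of that interval to the right.

The event in the lemma confines $m_l+W(t_i)$ to the interval $(-b_i,b_i)$ translated by $m_l-m_i\ge0$. Compare this process with $W(t_i)$ confined to $(-b_i,b_i)$. Their initial densities are ordered because $m_l\ge0$. By induction, their unnormalized densities at time $t_l$ are ordered. The second density is even, so the first has a non-negative first moment. $\square$

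*Proof of Theorem 5.* Let $S_l$ be the set selected after $l$ steps, and put

$$\rho_l=r_l/R_l,\qquad h_l=\xi^{\rm T}\rho_l=1-\mu^{\rm T}\rho_l=1-D_l/s_l .$$

We will show that $h_l$ cannot set a record appreciably above $1$.

*Leaving out one predictor.* Fix $j$. Let $\mathcal C$ be generated by $y$ and the columns other than $A_j$. The vector $\xi'=\xi+x_jA_j$ is $\mathcal C$-measurable. Given $\mathcal C$,

$$A_j\sim\mathcal N(\beta\xi',\varsigma^2I_M),\qquad\beta=\frac{x_j}{\sigma^2+x_j^2},\qquad\varsigma^2=\frac{\sigma^2}{\sigma^2+x_j^2}.$$

Run the algorithm on the same $y$ without column $j$, and mark its quantities with a tilde. On the event $I_l=\{j\notin S_l\}$, the two runs agree through step $l$. Put

$$\tilde t_l=1/\tilde R_l,\qquad\tilde h_l=\xi'^{\rm T}\tilde\rho_l,\qquad\zeta_l=A_j^{\rm T}\tilde\rho_l .$$

The models are nested, so $\tilde\rho_i^{\rm T}\tilde\rho_l=\tilde t_{\min(i,l)}$. Given $\mathcal C$, we therefore have

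$$(\zeta_l)_l\overset d=\big(\beta\tilde h_l+\varsigma W(\tilde t_l)\big)_l . \tag{16}$$

Let $\Theta=1+\|\xi'\|/\sqrt M$. Its moments are bounded, and $\Theta\le C$ outside an event of probability $e^{-M}$. The variables $Y_l=\zeta_l/(\varsigma\sqrt{\tilde t_l})$ have conditional variance $1$ and conditional mean at most $C\Theta$ in absolute value. On $\{\Theta\le C\}$, it follows that

$$P\big(\max_{l\le K}|Y_l|>\log M\mid\mathcal C\big)=o(1/M). \tag{17}$$

All estimates here and below are uniform in $j$.

*The event of not being selected.* Up to null sets,

$$I_l=\{|\zeta_i|<b_i\nu_i\text{ for all }i<l\},$$

with $\mathcal C$-measurable thresholds $b_i$. For OMP, $\nu_i=1$. For forward stepwise regression, $\nu_i=\|(I-P_{\tilde S_i})A_j\|/\sqrt{M-i}$. Let $I_l^0$ be the same event with every $\nu_i$ replaced by $1$. We claim that, on $\{\Theta\le C\}$,

$$\max_{l\le K}P(I_l\,\triangle\,I_l^0\mid\mathcal C)=o(1). \tag{18}$$

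Gaussian concentration gives $\max_i|\nu_i-1|\le M^{-1/3}$ with conditional probability $1-o(1)$. Put $b_i'=b_i/(\varsigma\sqrt{\tilde t_i})$. If this bound holds and $\max_i|Y_i|\le\log M$, then the symmetric difference forces

$$\Big|\max_{i<l}(|Y_i|-b_i')\Big|\le2M^{-1/3}\log M .$$

Nazarov's inequality [25] states that the maximum of $p$ jointly Gaussian variables, with unit variances and arbitrary means, lies in a given interval of length $a$ with probability at most $a(\sqrt{2\log p}+2)$. Applying it to the variables $\pm Y_i-b_i'$ proves (18).

*The running maximum.* Fix $s_*>0$. Constants may now depend on $s_*$. Let $\chi_l$ be the indicator of $\{l\le K,\ s_l\ge s_*\}$. Define $H_{-1}=1$ and

$$H_l=\min\{2,\max(1,h_0,\dots,h_l)\}.$$

Define $\tilde\chi_l$ and $\tilde H_l$ in the same way from $\tilde s_l$ and $\tilde h_l$. Let $H_*$ be the value of $H_l$ at the last $l$ with $\chi_l=1$, or $1$ if there is none. Whenever $H_l$ increases, $h_l\ge H_l$. Since $A_j^{\rm T}\rho_l=0$ for $j\in S_l$,

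$$\frac{(H_*-1)^2}2\le\sum_l\chi_l(h_l-1)(H_l-H_{l-1})=-\sum_j\sum_l\tilde\chi_l1_{I_l}\,x_j\zeta_l\,(H_l-H_{l-1}). \tag{19}$$

In the last expression, $\tilde\chi_l$, $I_l$ and $\zeta_l$ refer to the index $j$ being summed.

We next replace $H$ by $\tilde H$. Restrict maxima and sums to indices with $\tilde\chi_l=1$, for which $\tilde t_l\le1/(s_*M)$. By (16), Doob's inequality and the Cauchy–Schwarz inequality,

$$E\Big[\max_l\zeta_l^2+\sum_{l\ge1}(\zeta_l-\zeta_{l-1})^2\Bigm|\mathcal C\Big]\le\frac{C\Theta^2}M. \tag{20}$$

The indices with $\tilde\chi_l1_{I_l}=1$ form an initial segment. On it, $\tilde h_l-h_l=x_j\zeta_l$, and hence $|H_l-\tilde H_l|\le|x_j|\max_i|\zeta_i|$. Summation by parts shows that the replacement changes the $j$-th term of (19) by at most

$$x_j^2\max_l|\zeta_l|\Big(\max_l|\zeta_l|+\sum_{l\ge1}|\zeta_l-\zeta_{l-1}|\Big).$$

By (20) and $K\le M$, this has expectation $O(M^{-3/2})$.

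The increments of $\tilde H$ are $\mathcal C$-measurable, non-negative, and sum to at most $1$. By (18), (20) and the Cauchy–Schwarz inequality, replacing $I_l$ by $I_l^0$ then changes the expectation of the $j$-th term by $o(1/M)$. Summing over $j$ gives

$$\frac{E(H_*-1)^2}2\le o(1)-\sum_jE\sum_l\tilde\chi_l(\tilde H_l-\tilde H_{l-1})\,E\big[x_j\zeta_l1_{I_l^0}\mid\mathcal C\big].$$

If $\tilde H_l>\tilde H_{l-1}$, then $\tilde h_l$ exceeds $1$ and all earlier $\tilde h_i$. Lemma 1, applied to ${\rm sgn}(x_j)\zeta_i/\varsigma$, shows that the inner conditional expectation is then non-negative. Hence $H_*\to1$ in probability.

*Conclusion.* We have shown that $D_l\ge-o_P(1)$, uniformly over the steps with $s_l\ge s_*$. At the other steps, $|D_l|\le\sqrt{s_*}\,\|\mu\|/\sqrt M$. Since $s_*$ is arbitrary,

$$\max_{l\le K}(|D_l|-D_l)\to0\quad\text{in probability}.$$

By (17) and a union bound over $j$, with probability tending to one we have $\|c_l\|_\infty\le\sqrt{R_l}\log M$ for all $l\le K$. Thus $\max_l\|c_l\|_4^2=o_P(M^2)$. Apply Theorem 3, with $\kappa^2$ in place of $\kappa$, to the list $\{S_0,\dots,S_K\}$ with $\gamma=2\log M$. It gives $\max_l|D_l^2-\Delta_l|\to0$ in probability. Both assertions now follow from (1) and (7). $\square$

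## 8. Summary and conclusion

For Gaussian predictors and Gaussian noise, we have shown that the cost of a variable search is recorded in its final residual.

- After any certifiable rule, the residual sum of squares has the exact conditional law (4), for every covariance, signal and system size.
- With known $\Sigma$ and $\sigma^2$, this law determines the realized GDF, up to the choice of a root, through (7). Without a signal, it gives the exact counterpart (12) of the discontinuity term found by the replica method.
- Every sequential search samples the same squared Bessel process.
- For i.i.d. predictors and delocalized coefficients, the larger root gives a consistent model selection criterion for OMP and forward stepwise regression in the proportional regime.

The results concern least squares on the selected model and prediction at the observed design points. They use the Gaussian distribution of the predictors in an essential way. They do not cover backward elimination. For best subset selection, they give only a bound in terms of the expected number of local minima. It remains open to determine the correction to (7) for that estimator and its relation to replica symmetry breaking.
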